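# How Long It Takes to Assign Channels When the Rates Are Unknown

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider $N$ users who share $K\ge N$ channels, choose among $R$ transmission rates, and observe only acknowledgements and collisions. We ask how long they must explore to find the optimal channel assignment if they are not required to find the optimal rates. Let $\Delta$ be the throughput gap between the two best channel assignments. For $R\ge2$ rates of bounded ratio, small $\Delta$ and constant error probability, we prove that the minimax number of rounds is**
$$\Theta\!\left(\frac{R}{\Delta^2}\Big(\frac{N^2}{\log N}+K\log N\Big)\right).$$
**The upper bound is attained by a decentralized algorithm and does not depend on the gaps between rates. The lower bound holds even with a central controller. When $K=O(N)$, the users can find the right channels a factor of order $\log N$ sooner than any algorithm can find rates that come within $\Delta$ of the optimal throughput.**

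***Index Terms*— Channel assignment, rate adaptation, multi-player bandits, pure exploration, minimax bounds.**

## I. Introduction

A secondary user in a shared spectrum must choose both a channel and a transmission rate. Javanmardi, Qureshi and Tekin [1] model this as a heterogeneous multi-player bandit problem. Their algorithm, GoT-SHOE, first finds the best rate of every (user, channel) pair and then lets the users agree on channels. Its exploration length depends on the gap $\Delta$ between channel assignments and on a quantity $H_{\max}$, which diverges when two rates nearly tie for best on any pair.

The two choices play different roles. A rate affects only its own user and can be revised at any time, whereas a channel assignment needs agreement across the network. It is therefore natural to ask how soon the channels can be settled in terms of $\Delta$ alone, and whether the rates must be learned first.

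One obstacle is bias. A user who has not resolved her rates misjudges the value of a channel systematically, and these errors add up over the $N$ users. Polynomial approximation reduces the bias, but creates two further difficulties. First, one low-bias estimate consumes a constant fraction of a user's entire budget, although she has $K$ channels. Second, such estimates are very noisy, and maximizing over exponentially many assignments turns their noise back into bias.

Our contributions are the following:

- We give a decentralized algorithm that overcomes both difficulties. It rests on a structural result: coarse measurements leave only $\exp(N^{0.14})$ assignments that can be optimal with gap $\Delta$. All of them can be evaluated by measuring at most 16 channels per user precisely.
- We prove a matching lower bound, including the logarithmic factors.
- We show that finding the rates first is slower by a factor of order $\log N$ when $K=O(N)$.

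Section II reviews earlier work and Section III states the problem. Section IV presents the algorithm, Section V proves the bounds, and Section VI concludes.

## II. Related Work

*1) Multi-player bandits:* Single-user rate and channel selection is studied in [2], and heterogeneous multi-user channel selection in [3], [4]. The closest work is [1], which combines the two. We use its orthogonalization step, due to [5], and signal through collisions as in [6]. Table I compares the guarantees.

*2) Pure exploration:* Algorithms for finding a best combinatorial structure appear in [7], [8], [9]. Their goal is the best set of arms, which here would include the rates, so they do not directly give bounds in terms of $\Delta$ alone. We borrow elimination with optimized designs from [10], [9]. The term $K\log N$ in our lower bound follows the method of [11].

*3) Nonsmooth functionals:* Logarithmic gains from polynomial approximation, and lower bounds from moment matching, go back to [12], [13], [14]. Estimating an optimal value without learning a policy is studied in [15], and [16] transfers moment matching to adaptive linear measurements. Our single-link Lemmas 3 and 4 are tools in this tradition. Lemma 3 uses the recursion of [17] for quantum search with faulty inputs. Such tools compare two given assignments, but do not address a search over all of them.

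For that search we use feedback arc sets [18], [19] and a cut-counting idea from [20]. Correcting cheap estimates with a few randomly chosen expensive ones is in the spirit of [21].

**TABLE I. Rounds needed at constant error probability**

| Method | Rounds |
|---|---|
| GoT-SHOE [1], exploration phase only | $\tilde O(KH_{\max}+N^2K/\Delta^2)$ |
| Median elimination [22] on every link | $O(N^2KR\log K/\Delta^2)$ |
| This work, upper and lower bound, excluding signalling | $\Theta\big((N^2/\log N+K\log N)R/\Delta^2\big)$ |

## III. Problem Formulation

### A. Network Model

In each synchronized round, each of $N$ users selects one of $K\ge N$ channels and one of the rates $\gamma_1<\dots<\gamma_R$. Users on the same channel observe a collision and receive nothing.

A *link* is a pair $e=(n,c)$ of a user and a channel. A collision-free packet sent on $e$ at rate $\gamma_r$ succeeds with unknown probability $\theta_{e,r}$, and the sender sees the outcome. We assume that outcomes are independent across rounds and users. Let
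$$\mu_{e,r}=\frac{\gamma_r}{\gamma_R}\theta_{e,r},\qquad w_e=\max_r\mu_{e,r},\qquad \kappa=\frac{\gamma_R}{\gamma_1}.$$
The users have no identities, no control channel and no knowledge of $N$.

### B. Definition of the Exploration Length

An *assignment* $\sigma$ is an injective map from users to channels, viewed also as a set of $N$ links. Its value is $w(\sigma)=\sum_{e\in\sigma}w_e$. Let $\sigma^*$ be the best assignment, $J_1$ its value, and $J_2$ the best value among the others.

These agree with $J_1,J_2$ in [1]. Indeed, a profile with a collision can be repaired, without loss, into at least two different assignments.

An algorithm has *exploration length* $T$ for $(\Delta,\eta)$ if, on every instance with $J_1-J_2\ge\Delta$, all users output their channels in $\sigma^*$ within $T$ rounds with probability at least $1-\eta$. Nothing is assumed about the gaps between rates.

## IV. The Learning Algorithm

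The algorithm is called Sequential Halving, Elimination and Debiasing (SHED). Link values are estimated by Fact 1 below, and packets are scheduled by Fact 2. Every estimate uses fresh packets. We write $\oplus$ for symmetric difference and set
$$a=N^{1/100},\qquad b=a\Delta/N.$$

### A. Seating and Signalling

The users run the orthogonalization of [1, Lemma 2] for $O(K\log(K/\eta))$ rounds. With probability at least $1-\eta/5$ they then occupy distinct channels, called their *seats*.

The $K$ seats are paired by a round-robin tournament. A user sends her partner a 1 by transmitting on the partner's seat, and a 0 by staying. An initial 1 reveals the occupied seats, and hence $N$ and a ranking of the users. In this way every user can give $m$ bits to all others in $O(Km)$ rounds.

The lists of Section IV-B and the estimates of Sections IV-C and IV-D are shared in this way. All users then perform the same computations.

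### B. Sequential Halving of Channels

Each user starts with a list of all $K$ channels. While the common list size $k$ exceeds $4N$, she performs step $j=1,2,\dots$ as follows. She estimates each listed link to within $\Delta/3$, with failure probability $\delta_j=\eta2^{-j}/(25N)$, and keeps the $\lceil k/2\rceil$ best.

Let $E$ be the set of surviving links. Each user and each channel lies on at most $4N$ of them.

### C. Elimination of Assignments

A *design* is a vector $x\in[0,1]^E$ whose sum at each user and each channel is at most 1. Let $\mathcal C$ initially contain all assignments in $E$. The following stage is run eight times.

1. Choose a design minimizing $V=\max_{\sigma\in\mathcal C}\sum_{e\in\sigma}1/x_e$.
2. Obtain estimates $\hat w_e$, rounded to multiples of $b/2$, each within $b_e=b/\sqrt{x_e}$ of $w_e$ except with probability $\eta/(160N^2)$. If $b_e>1$, including $b_e=\infty$, set $\hat w_e=0$ without sampling.
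3. Delete every $\sigma$ with $\hat w(\sigma)<\max_{\sigma'\in\mathcal C}\hat w(\sigma')-2b\sqrt{NV}$.

From now on, $x,V,\hat w,b_e$ refer to the eighth stage. Call $\sigma\in\mathcal C$ *stable* if $\hat w(\sigma')<\hat w(\sigma)$ for every assignment $\sigma'\ne\sigma$ in $E$ with
$$\sum_{e\in\sigma\oplus\sigma'}b_e<\Delta.$$
Let $\mathcal S$ be the set of stable assignments.

### D. Debiasing

Call a link *heavy* if $x_e\ge a^{-14}$, and *light* otherwise. The first user selects each heavy link independently with probability $q=a^{-20}$. She redraws until no user or channel lies on more than 16 selected links, and announces the selection.

On each selected link, the owner runs the estimator of Lemma 3 with
$$s=\frac{\Delta}{32N},\qquad B=\frac{a^8\Delta}{N},\qquad L=\frac{\log a}{2C_1}.$$
Let $Y_e$ be its output rounded to a multiple of $s$. The users output an assignment in $\mathcal S$ that maximizes
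$$\hat w(\sigma)+\frac1q\sum_{e\in\sigma,\ e\text{ selected}}Y_e. \tag{1}$$

## V. Analysis of the Exploration Length

### A. Preliminaries

Constants in $O(\cdot)$ are absolute, and $N_0$ is a sufficiently large absolute constant.

*Fact 1:* Let $\epsilon\le1$ and $\delta\le1/3$. The largest mean among $R'$ rates of a link can be estimated to within $\epsilon$, with probability at least $1-\delta$, from a fixed number $O(R'\epsilon^{-2}\log(1/\delta))$ of packets. To do so, run median elimination [22] and sample its output afresh.

*Fact 2 (König's edge-coloring theorem):* If the packets required on the links total at most $t$ at every user and every channel, they can be sent without collision in $t$ rounds. Users with nothing to send occupy unused channels.

*Fact 3 ([18], [19]):* There is $\alpha=O(\log N\log\log N)$ with the following property. Suppose the arcs of a digraph on $N$ vertices have lengths $\ell\ge0$, and every directed cycle has length at least 1. Then, for any arc weights $f\ge0$, some linear order of the vertices has backward arcs of total weight at most $\alpha\sum f_{ij}\ell_{ij}$.

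For the lower bounds, let $\mu_0=1/(2\kappa)$. A *baseline* rate has mean $\mu_0$, and hence success probability $\theta^0\le1/2$. Changing its mean by $\zeta$, where $|\zeta|\le\mu_0/2$, multiplies the likelihood of an outcome $X$ by $1+\xi\zeta$, with $\xi=(X-\theta^0)/(\mu_0(1-\theta^0))$. Under the baseline,
$$\mathbb E\xi=0,\qquad|\xi|\le2\kappa,\qquad-\mathbb E\log(1+\xi\zeta)\le4\kappa^2\zeta^2. \tag{2}$$

### B. Main Result

Let $K\ge N\ge N_0$ and $e^{-a}\le\eta\le1/3$, and define
$$T^*=\frac R{\Delta^2}\Big(\frac{N^2}{\log N}+K\log\frac N\eta\Big).$$

***Theorem 1:*** *For every set of rates and every $0<\Delta\le1$, SHED has exploration length $O\big(T^*+K^2\log(K/\Delta)\big)$.*

***Theorem 2:*** *If $R\ge2$ and $0<\Delta\le1/(24\kappa)$, every algorithm, even a centralized one, has exploration length $\Omega(T^*/\kappa^2)$.*

The second term in Theorem 1 is the cost of seating and signalling. It is $O(T^*)$ whenever $\Delta\le1/K$, and already for $\Delta\le1/\log N$ when $K=O(N)$. In these ranges the theorems match for bounded $\kappa$. The rates used in [1] have $\kappa=9$.

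### C. Lemmas for the Analysis

In the first two lemmas, $J_1-J_2\ge\Delta$, $D\ge1$, and
$$\mathcal N(D)=\{\sigma\subseteq E:\ J_1-w(\sigma)\le D\Delta\}.$$
All four lemmas are proved in the appendices.

*Lemma 1:* Some design satisfies $\sum_{e\in\sigma}1/x_e\le aND$ for all $\sigma\in\mathcal N(D)$.

*Lemma 2:* Let $\mathcal F\subseteq\mathcal N(D)$ and let $g\ge1$ be an integer. Suppose that, for all distinct $\sigma,\sigma'\in\mathcal F$, every connected component of $\sigma\oplus\sigma'$ contains more than $g$ users. Then $\log|\mathcal F|\le aD\lceil N/g\rceil$.

*Lemma 3:* There is a constant $C_1$ with the following property. Let $L\ge1$, $0<s\le1/L$ and $B\ge s$. Given a number $\hat w$ within $B$ of the value $w$ of a link, one can use at most
$$O\Big(\frac{R\,(L+\log(3B/s))}{s^2L^2}\Big)$$
packets to produce $Y$ with $|Y|\le Be^{C_1L}$ and $|\mathbb EY-(w-\hat w)|\le3s$.

*Lemma 4:* Let $R\ge2$, $d=\lceil3\log_2N\rceil$, $L=100d$ and $0<s(1+L)\le\mu_0/2$. There are priors $\Pi_0,\Pi_1$ on $\zeta\in[-s(1+L),s(1+L)]^R$ such that
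$$\mathbb E_{\Pi_1}\max_r\zeta_r-\mathbb E_{\Pi_0}\max_r\zeta_r=s/12.$$
Moreover, for any adaptive strategy sending at most $T$ packets on a link with means $\mu_0+\zeta_r$, the two transcript laws have total variation distance at most $2N^{-3}\exp(160\kappa^2s^2L^2T/R)$.

### D. Proof of Theorem 1

*Halving.* If $\sigma^*$ leaves channel $c$ unused, then $w_{n,c}\le w_{n,\sigma^*(n)}-\Delta$ for every $n$. Suppose user $n$ drops $\sigma^*(n)$ at step $j$ although its estimate is accurate. Then at least $k/2-N\ge k/4$ unused channels on her list have inaccurate estimates. By Markov's inequality this has probability at most $4\delta_j$. Hence $\sigma^*\subseteq E$ except with probability $\sum_j5N\delta_j\le\eta/5$.

By Facts 1 and 2, step $j$ takes $O(K2^{-j}R\Delta^{-2}\log(1/\delta_j))$ rounds. The total is $O(KR\Delta^{-2}\log(N/\eta))$.

*Elimination.* Each stage needs $O(Rax_e/b^2)$ packets on link $e$, and therefore $O(N^2R/(a\Delta^2))$ rounds. Since $|E|\le4N^2$, all estimates are accurate except with probability $\eta/5$. Assume that they are.

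By Cauchy–Schwarz, each candidate's estimated value has error at most $b\sqrt{NV}$. Thus $\sigma^*$ survives, and every survivor lies in $\mathcal N(4a\sqrt{V/N})$.

Let $V_j$ be the value of $V$ in stage $j$. The uniform design gives $V_1/N\le4N$, and Lemma 1 gives $V_{j+1}/N\le4a^2\sqrt{V_j/N}$. Consequently $V_8/N\le16a^4(4N)^{1/128}$. After the eighth stage,
$$V\le a^5N,\qquad\mathcal C\subseteq\mathcal N(a^4). \tag{3}$$

*Counting stable assignments.* The gap assumption makes $\sigma^*$ stable. Let $\sigma,\sigma'\in\mathcal S$ be distinct, and let $Q$ be a component of $\sigma\oplus\sigma'$ with $k$ users, and hence $2k$ links.

Both $\sigma\oplus Q$ and $\sigma'\oplus Q$ are assignments in $E$, and their estimated values sum to $\hat w(\sigma)+\hat w(\sigma')$. They cannot both be worse than the originals, so stability forces
$$\Delta\le\sum_{e\in Q}b_e\le b\sqrt{2k\cdot2V}\le2\Delta\sqrt{ka^7/N}.$$
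Thus $k\ge N/(4a^7)>\lfloor N/a^8\rfloor$. Lemma 2 and (3) now give
$$\log|\mathcal S|\le a^{14}. \tag{4}$$

*Debiasing.* By Lemma 3 and Fact 2, this phase takes $O(N^2R/(\Delta^2\log N))$ rounds.

A user or channel with $h\le a^{14}$ heavy links has more than 16 selected with probability at most $(hq)^{17}\le hq\,a^{-96}$. The numbers $h$ sum to at most $2Na^{14}$. A draw is therefore rejected with probability at most $2Na^{-102}\le1/2$. We may analyze an unconditioned draw and double the failure probability.

Condition on the earlier phases and fix $\sigma\in\mathcal S$. Its light links contribute a total error of at most
$$b\sum_{e\in\sigma\text{ light}}\frac{\sqrt{x_e}}{x_e}\le ba^{-7}V\le\Delta/a.$$
Heavy links have $b_e\le B$, so Lemma 3 applies to them. Their terms $\mathbb 1\{e\text{ selected}\}Y_e/q$ are independent and bounded in absolute value by $a^{29}\Delta/N$. Each has mean within $4s=\Delta/(8N)$ of $w_e-\hat w_e$.

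By Hoeffding's inequality, their sum deviates from its mean by more than $\Delta/8$ with probability at most $2\exp(-a^{42}/128)$. By (4), every score (1) is therefore within $\Delta/a+\Delta/4<\Delta/2$ of $w(\sigma)$, except with probability
$$4\exp(a^{14}-a^{42}/128)\le\eta/5.$$
On this event the output is $\sigma^*$.

Each user announces $O(K\log(K/\Delta))$ bits in total, which accounts for the signalling term. The four failure probabilities sum to less than $\eta$. ∎

### E. Proof of Theorem 2

*The first term.* Apply Lemma 4 with $s=48\Delta/N$. Let $\bar m$ be the midpoint of the two expected maxima, so that $|\bar m|\le\mu_0/2$. Under hypothesis $i\in\{0,1\}$, build the following network, with indices modulo $N$.

- On link $(n,n)$, every rate has mean $\mu_0+\bar m$.
- On link $(n,n+1)$, the means are $\mu_0+\zeta^{(n)}_r$, with independent $\zeta^{(n)}\sim\Pi_i$.
- All other links have value zero.

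The variables $Z_n=\max_r\zeta_r^{(n)}-\bar m$ have mean $-2\Delta/N$ under hypothesis 0 and $2\Delta/N$ under hypothesis 1. Their variance is at most $s^2(1+L)^2$. By Kolmogorov's inequality, all their partial sums are within $\Delta/2$ of their means with probability $1-O(\log^2N/N)$. On this event, the sum over any cyclic interval is at most $4\Delta$.

Consider an assignment other than the identity and the cyclic shift. It uses $k\ge1$ zero links. The users on links $(n,n+1)$ form at most $k$ maximal cyclic intervals, because the user following each interval must use a zero link. Its value minus that of the identity is thus at most $k(4\Delta-\mu_0/2)\le-2\Delta$.

On the same event, therefore, $J_1-J_2\ge\Delta$. The optimum is the identity under hypothesis 0 and the shift under hypothesis 1. A correct algorithm must produce transcript laws at total variation distance at least $1/3-o(1)$.

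In $T$ rounds each link carries at most $T$ packets. Change the priors of the $N$ random links one at a time, treating the other links as internal randomness of the strategy. If $T\le R\log N/(160\kappa^2s^2L^2)$, Lemma 4 bounds the total distance by $2/N$, a contradiction. Hence $T=\Omega(N^2R/(\kappa^2\Delta^2\log N))$.

*The second term.* If $K<3N$, the first term of $T^*$ dominates, so let $K\ge3N$. Give every rate on each link $(n,n)$ mean $\mu_0+\Delta$, and every other rate mean $\mu_0$. For each user, raise one (channel, rate) pair to $\mu_0+2\Delta$. Choose these pairs uniformly, subject to their channels being distinct and larger than $N$.

Call this instance $I$, and let $I_n$ be $I$ without the raise for user $n$. All these instances have gap at least $\Delta$. Let $A_n$ be the event that the algorithm outputs the optimum of $I_n$. These events are disjoint errors under $I$, so $\sum_n\Pr_I(A_n)\le\eta$, while $\Pr_{I_n}(A_n)\ge2/3$.

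Let $t_n$ be the expected number of packets that user $n$ sends on her chosen pair under $I_n$. The chain rule for divergence, data processing and (2) give
$$\tfrac23\log\frac1{\Pr_I(A_n)}-\log2\le16\kappa^2\Delta^2t_n.$$
Given $I_n$, the chosen pair is uniform over at least $KR/3$ possibilities, so $t_n$ averages at most $3T/(KR)$. Averaging over $I$ and $n$, with Jensen's inequality, yields
$$\tfrac23\log(N/\eta)-\log2\le48\kappa^2\Delta^2T/(KR).\qquad∎$$

Zero probabilities and tied rates, which [1] excludes, are inessential here. At fixed $T$ the error probability is continuous in $\theta$, so they can be perturbed away with an arbitrarily small loss in the gap.

### F. The Cost of Finding the Rates

*Proposition 1:* Under the conditions of Theorem 2, an algorithm that must also output rates with total throughput at least $J_1-\Delta$, with probability at least $2/3$, needs $\Omega(N^2R/(\kappa^2\Delta^2))$ rounds. This holds even if it is told $\sigma^*$.

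*Proof:* Put the links $(n,n)$ at the baseline and all others at zero. On each link $(n,n)$, raise an independent uniformly chosen rate by $s=10\Delta/N$. Compare with the instance in which the raise of user $n$ is removed. By (2) and Pinsker's inequality, she finds her best rate with probability at most $1/R+\sqrt{2\kappa^2s^2T/R}$.

This is at most $0.55$ when $T\le R/(800\kappa^2s^2)$. The throughput requirement needs $0.9N$ correct rates. By Markov's inequality, this has probability at most $0.55/0.9<2/3$. ∎

## VI. Conclusion

We determined the order of the time needed to find the optimal channel assignment when the rates are unknown. It does not depend on $H_{\max}$. For $K=O(N)$ and small $\Delta$, it is shorter by a factor of order $\log N$ than the time needed to find adequate rates.

The result concerns the number of rounds. SHED as stated takes exponential computation time, and our $N_0$ is far beyond practical network sizes. An efficient algorithm with the same guarantee, and the exact order for $\eta<e^{-N^{1/100}}$, are not obtained here.

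## Appendix A: Proofs of Lemmas 1 and 2

### A. A Random Order of the Users

Relabel the channels so that $\sigma^*(i)=i$. A link $(i,\sigma(i))$ is an *exit* if $\sigma(i)>N$. It is an *arc* $i\to\sigma(i)$ if $i\ne\sigma(i)\le N$. For a linear order $\pi$ of $\{1,\dots,N\}$, let $\omega_\pi(\sigma)$ be the largest number of arcs of $\sigma$, in either direction, between a prefix and its complement.

*Claim:* There is a random order $\pi$ such that every $\sigma\in\mathcal N(D)$ has at most $D$ exits and $\mathbb E\,\omega_\pi(\sigma)\le(2\alpha+1)D$.

Linear programming duality gives prices $u_i$ and $v_c\ge0$ with $u_i+v_c\ge w_{i,c}$, with equality for $c=i$, and with $v_c=0$ for $c>N$. Put $\ell_{ic}=(u_i+v_c-w_{i,c})/\Delta$. Then
$$J_1-w(\sigma)=\Delta\sum_i\ell_{i\sigma(i)}+\sum_{c\text{ unused by }\sigma}v_c.$$
Hence every directed cycle on $\{1,\dots,N\}$ has length at least 1, and the arcs of any $\sigma\in\mathcal N(D)$ have total length at most $D$.

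By Fact 3 and the minimax theorem, some random order makes each arc $i\to j$ backward with probability at most $\alpha\ell_{ij}$. The number $\beta$ of backward arcs of $\sigma$ then has mean at most $\alpha D$.

The arcs and exits of $\sigma$ form disjoint cycles and paths, each path ending in an exit. Applying any one of them to $\sigma^*$ gives an assignment and loses at least $\Delta$. These losses add, so there are at most $D$ paths. A cycle crosses a cut equally often in both directions, and for a path the two counts differ by at most one. Thus $\omega_\pi(\sigma)\le2\beta+D$, which proves the claim.

### B. Proof of Lemma 1

Let $H=\sum_{j\le N}1/j$, and let $\pi(i)$ be the position of $i$. For links in $E$, set
$$x_{i,c}=\mathbb E\frac1{4H(1+|\pi(i)-\pi(c)|)}\quad(c\le N),\qquad x_{i,c}=\frac1{8N}\quad(c>N).$$
Each part contributes at most $1/2$ at any user or channel, so $x$ is a design.

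Counting crossings of the $N-1$ cuts shows that the distances $|\pi(i)-\pi(\sigma(i))|$ over the arcs of $\sigma$ sum to at most $N\omega_\pi(\sigma)$. By Jensen's inequality,
$$\sum_{e\in\sigma}\frac1{x_e}\le4HN\big(1+(2\alpha+1)D\big)+8ND\le aND.\qquad∎$$

### C. Proof of Lemma 2

By Markov's inequality and averaging, some order satisfies $\omega_\pi(\sigma)\le(4\alpha+2)D$ for at least half of $\mathcal F$. Cut this order into $\lceil N/g\rceil$ consecutive blocks of size at most $g$. For each such $\sigma$, record its exits and its arcs between different blocks. The record has at most $m=(4\alpha+3)D\lceil N/g\rceil$ links.

If $\sigma$ and $\sigma'$ have the same record, every component of $\sigma\oplus\sigma'$ lies within one block. It then has at most $g$ users, so $\sigma=\sigma'$. Hence $|\mathcal F|\le2(4N^2+1)^m$, which gives the lemma. ∎

## Appendix B: Proof of Lemma 3

Call a function $p$ of the link's parameters *$(m,W)$-estimable*, where $W\ge1$, if some procedure uses at most $m$ packets and returns $Z$ with $|Z|\le W$ and $\mathbb EZ=p$. For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients.

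If $p_1,\dots,p_G$ are $(m,W)$-estimable and $P$ has degree $k$, then
$$P(p_1,\dots,p_G)\text{ is }\big(km,\ \max(1,\|P\|)\,W^k\big)\text{-estimable}. \tag{5}$$
To see this, draw a monomial with probability proportional to its absolute coefficient. Multiply independent estimates of its factors by $\|P\|$ and by the sign of the coefficient.

### A. An OR Polynomial

For every $G$ we construct $P:[0,1]^G\to[0,1]$ whose degree and $\log\|P\|$ are $O(\sqrt G)$. It satisfies $P\le1/3$ if all $p_i\le1/3$, and $P\ge2/3$ if some $p_i\ge2/3$. The recursion follows [17].

Let $g_j(p)$ be the probability that the majority of $O(j+1)$ tosses of a $p$-coin is heads. Use enough tosses that the majority errs with probability at most $18^{-j}/100$ when $p\notin(1/3,2/3)$. Then $\log\|g_j\|=O(j+1)$. Put $h_j=g_0\cdots g_j$, $c_0=1$ and
$$t_j=\frac{c_j}G\sum_ih_j(p_i),\qquad c_{j+1}=c_j(3-4t_j)^2.$$
Inductively, $0\le t_{j+1}\le t_j(3-4t_j)^2\le1$. Let $J$ be least with $9^J\ge G$, and set $P=1-\prod_{j\le J}(1-t_j)^7$.

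If all $p_i\le1/3$, then $c_j\le9^j$ gives $t_j\le2^{-j}/100$, so $P\le0.14$.

If some $p_i\ge2/3$, then $h_J(p_i)\ge1/2$. Either $\sum_{j<J}t_j\ge3/16$, or
$$c_J\ge9^J\Big(1-\tfrac83\sum_{j<J}t_j\Big)\ge G/2,$$
which gives $t_J\ge1/4$. In both cases $P\ge1-e^{-21/16}>2/3$.

Let $S_j$ bound the degree and logarithmic norm of every $c_jh_j(p_i)$, and hence of $t_j$. We may take $S_{j+1}=3S_j+O(j+1)$. Thus $S_j=O(3^j)$, which gives the bounds on $P$.

### B. A Threshold Function

Let $L\ge1$, $0<h\le1/L$ and $y\in\mathbb R$. We construct an $(O(R/(h^2L)),e^{O(L)})$-estimable function $p\in[0,1]$ such that
$$p\le1/3\ \text{ if }w\le y,\qquad p\ge2/3\ \text{ if }w\ge y+h. \tag{6}$$
A constant works unless $[y,y+h]\subseteq[0,1]$, which we now assume.

*Case $R\ge L^2$.* Split the rates evenly into $G=\lceil L^2\rceil$ groups. By Fact 1, $O(R/(Gh^2))$ packets estimate a group's maximum to within $h/3$ with probability $2/3$. Let $p_i$ be the probability that the estimate for group $i$ exceeds $y+h/2$. Apply $P$ and (5).

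*Case $R<L^2$.* Put $\lambda=L/\sqrt R>1$ and $m=\lfloor(h\lambda)^{-2}\rfloor\ge1$. Keeping each success at rate $r$ with probability $\gamma_r/\gamma_R$ produces Bernoulli samples of mean $\mu_r$.

Let $\varphi(S)$ be $\frac12+(S-my)/(8\sqrt m)$ clipped to $[0,1]$, and let $A(\mu)=\mathbb E\varphi(\mathrm{Bin}(m,\mu))$. Then $A(\mu_r)$ is $(m,1)$-estimable, and
$$A'(\mu)=m\,\mathbb E[\varphi(S+1)-\varphi(S)]\ge0,\qquad S\sim\mathrm{Bin}(m-1,\mu).$$
For $\mu\in[y,y+h]$ we have $|\mathbb ES-my|\le\sqrt m$. Chebyshev's inequality gives $|S-\mathbb ES|\le\sqrt m$ with probability at least $3/4$. Hence $A'\ge3\sqrt m/32$ on this interval, and $A(y+h)-A(y)\ge1/(16\lambda)$.

Consider the function equal to $1/6$ below $A(y)$, equal to $5/6$ above $A(y+h)$, and linear in between. By Jackson's theorem, a polynomial $Q$ of degree $O(\lambda)$ approximates it within $1/6$ on $[0,1]$. Lagrange interpolation at equally spaced points gives $\|Q\|\le(4e)^{\deg Q}$.

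Thus $p_r=Q(A(\mu_r))\in[0,1]$ is $(O(\lambda m),e^{O(\lambda)})$-estimable. Applying $P$ with $G=R$ gives (6), with $O(\sqrt R\lambda m)=O(R/(h^2L))$ packets and bound $e^{O(L)}$.

### C. The Estimator

First imagine that coins with the probabilities (6) are available. Put $l_k=s(3/2)^k$, $L_k=L(2/3)^k$ and $k_0=\lfloor\log_{3/2}L\rfloor$. By Fact 1, find an interval of length $l_{k_0}$ that contains $w$ except with probability $s/(3B)$. This takes $O(R\log(3B/s)/(sL)^2)$ packets.

For $k=k_0,\dots,1$, let $[y,y+h]$ be the middle third of the current interval. Toss the coin (6), with parameter $L_k$, $O(k)$ times. Keep the upper two thirds if the majority is heads, and the lower two thirds otherwise. This step loses $w$ with probability at most $3^{-k}$.

Let $w'$ be the final midpoint, clipped to $[\hat w-B,\hat w+B]$. If $w$ is first lost at step $k$, then $|w'-w|\le l_k$. Therefore
$$\mathbb E|w'-w|\le\frac s2+\sum_{k\ge1}3^{-k}l_k+2B\cdot\frac s{3B}\le3s.$$

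Now replace each toss of a $p$-coin by a fair toss and an independent estimate $Z$ of $p$. Multiply a running weight, initially 1, by $2Z$ on heads and by $2(1-Z)$ on tails. Output $Y=\text{weight}\times(w'-\hat w)$. Summing over toss sequences shows that $\mathbb EY$ equals the mean of $w'-\hat w$ in the imagined procedure.

The weight has absolute value at most $\exp(\sum_kO(kL_k))=e^{O(L)}$. The tosses use $\sum_kO(kR/(l_k^2L_k))=O(R/(s^2L))$ packets. ∎

## Appendix C: Proof of Lemma 4

### A. A Family of Priors

For $z\in[-1,1]$, put $\tau=zL/\sqrt R$. Draw the $\zeta_r$ independently from the following law.

- If $R>8L^2$, take $\zeta_r=s$ with probability $\tau^2$, and $\zeta_r=0$ otherwise.
- If $R\le8L^2$, use the spectral measure at $e_1=(1,0)^\top$ of
$$U=s\begin{pmatrix}0&\tau\\\tau&1\end{pmatrix}.$$
With $\rho=\sqrt{1+4\tau^2}$, its atoms are $s(1\pm\rho)/2$. The upper atom has mass $\chi=2\tau^2/(\rho(\rho+1))$.

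The function $\Phi(z)=\mathbb E\max_r\zeta_r$ is continuous and even. It satisfies
$$\Phi(0)=0,\qquad|\Phi(z)|\le s(1+L|z|),\qquad\Phi(1/L)\ge s/6. \tag{7}$$
The last inequality is immediate in the first case. In the second case, $\Phi=\frac s2(\rho+1)(1-(1-\chi)^{R-1})$, and at $z=1/L$ we have $\chi\ge0.4/R$. Hence $\Phi(1/L)\ge s(1-e^{-0.2})>s/6$.

### B. Matching Moments

Suppose a polynomial $Q$ of degree at most $d$ is within $s/24$ of $\Phi$ on $[-1,1]$. We may take $Q$ even. By (7), the odd polynomial $F(z)=(Q(z)-Q(0))/z$ satisfies $|F|\le3sL$ for $1/L\le|z|\le1$.

Let $M=\max_{[-1,1]}|F|$. Bernstein's inequality and $F(0)=0$ give $|F|\le2dM/L=M/50$ for $|z|\le1/L$. Thus $M\le3sL$ and $|Q(1/L)-Q(0)|\le3s/50$. But (7) makes this difference at least $s/12$, a contradiction.

By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $d$ and $\int\Phi\,d(\nu_1-\nu_0)\ge s/12$. Replace $\nu_1$ by a mixture with $\nu_0$ to obtain equality. Let $\Pi_i$ be the law of $\zeta$ when $z\sim\nu_i$.

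### C. Adaptive Strategies

Fix a strategy and an event $A$ of its transcript. Given $z$, the probability of $A$ is
$$f(z)=\mathbb E_{\rm base}\Big[\mathbb 1_A\prod_rM_r(z)\Big],\qquad M_r(z)=\mathbb E_{\zeta_r}\prod_{j\text{ sent at rate }r}(1+\xi_j\zeta_r).$$
This is a polynomial in $z$. We claim that, for complex $|z|\le2$,
$$|f(z)|\le\exp(160\kappa^2s^2L^2T/R). \tag{8}$$

*Case $R\le8L^2$.* Here $M_r=e_1^\top v_r$, where $v_r=\prod_j(I+\xi_jU)e_1$. The operator norm of $U$ is at most $5sL/\sqrt R$. By (2), for any complex vector $v$,
$$\mathbb E\|(I+\xi U)v\|_2^2=\|v\|_2^2+\mathbb E\xi^2\,\|Uv\|_2^2\le(1+100\kappa^2s^2L^2/R)\|v\|_2^2.$$
Each packet changes only one $v_r$. Hence $\mathbb E\prod_r\|v_r\|_2^2\le\exp(100\kappa^2s^2L^2T/R)$, and Cauchy–Schwarz gives (8).

*Case $R>8L^2$.* Here $M_r=1+py_r$, where $y_r=\prod_j(1+\xi_js)-1$ and $p=\tau^2$. Note that $|p|\le4L^2/R\le1/2$. For $y>-1$, define
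$$\psi(y)=1+y\operatorname{Re}p+5|p|\,(y-\log(1+y)).$$
The elementary inequalities
$$|1+v|\le1+\operatorname{Re}v+\min(|v|^2/2,\,2|v|),\qquad y-\log(1+y)\ge\frac{y^2}{2(1+|y|)}$$
give $\psi(y)\ge|1+py|$. Treating $y\le1$ and $y>1$ separately also gives $\psi(y)\ge1/2$.

By (2), a packet at rate $r$ increases $\psi(y_r)$ in conditional expectation by at most $20|p|\kappa^2s^2\le40|p|\kappa^2s^2\psi(y_r)$. Thus $\mathbb E\prod_r\psi(y_r)\le\exp(40|p|\kappa^2s^2T)$, which gives (8).

By Cauchy's estimate, the coefficient of $z^j$ in $f$ is at most $2^{-j}$ times the right side of (8). Terms of degree at most $d$ cancel in $\int f\,d(\nu_1-\nu_0)$. The remaining terms contribute at most $2^{1-d}\le2N^{-3}$ times that bound. ∎
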